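# An Exit-Time Proof of Adversarial Resilience for Sampled-Data Systems with High Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevitch and Panagou gave a control barrier function condition under which asynchronous, sampled-data agents keep a set forward invariant despite adversaries, for safety constraints of high relative degree. Existing proofs of such results bound an error over a whole sampling interval and then invoke an invariance theorem. This paper gives a proof that examines only the first exit time and the highest violated level of the barrier chain. It cites no invariance or comparison theorem, has no induction, and keeps the original margin and constants, provided these are positive. The result needs three conditions that the original proof uses without stating: disturbances are accounted for at every level they enter, normal agents test their inputs against those actually applied by the others, and adversaries obey their input constraints between samples. Examples show that the original statement is false if any one of these is dropped.

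## I. Introduction

A controller is commonly called safe if it keeps the state inside a prescribed set. Control barrier functions (CBFs) turn this requirement into an affine inequality on the input [2]. When the input does not appear in the first derivative of the constraint function, the inequality is imposed at the top of a chain of auxiliary functions [3], [4]. When the input is held between samples, the inequality is tightened by a margin [5].

Usevitch and Panagou [1] combined these devices for multi-agent systems with asynchronous clocks, disturbances and adversarial agents. Their main result, [1, Thm. 5], asserts that the tightened inequality keeps every function of the chain nonpositive. Its proof draws on six lemmas, a sensitivity theorem for parametric programs [14], a perturbation theorem for differential equations, and the error analysis for relative degree one. It ends with an induction that applies Nagumo's theorem at each level. The error analysis also uses constants that are valid only on the set whose invariance is being proved.

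Later work has shortened parts of this argument. Breeden, Garg and Panagou [6] replaced the exponential bound on the motion between samples by a linear one, and [7] uses such a bound for high relative degree. The shortest treatment with adversaries known to us is Usevitch's [8, Thm. 3]. It allows matrix-valued barriers, but assumes synchronous sampling, fixed input sets, linear class-$\mathcal K$ functions and no disturbances. It still proceeds through an error bound on the whole interval, a cited invariance result, and inductions over levels and over intervals. In continuous time, [9, Prop. 1] avoids the induction over levels by using tangent cones and Brezis's theorem.

This paper makes the following contributions:

- We prove [1, Thm. 5] by one estimate at the first exit time, followed by the mean value theorem. We assume positive constants and make explicit three conditions used in the original proof, concerning disturbances, communication and adversarial inputs (Assumptions 3–5). Any relative degree and any initial state in the set, including boundary states, are covered.
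- We show by examples that [1, Thm. 5] fails without any one of these conditions.

Several ingredients are borrowed. The linear margin is from [6]. Exit-time arguments are classical, and barrier conditions imposed outside the set are studied in [10], [11]. Disturbance terms at the top of the chain appear in [7], [9], and at every level in [12]. The convex combination in Lemma 1 goes back to Robinson [13]. The simplification here comes from noting that the margin is not yet used up at an exit time, and that all inputs are constant just after it.

Section II states the model, Section III gives the proof, Section IV presents the examples, and Section V concludes. All comments on [1] refer to its arXiv version.

## II. Notation and Problem Formulation

Gradients are row vectors, and $\mathcal C^{1,1}_{loc}$ is the class of functions with locally Lipschitz gradient. We write $L_{f_i}\psi=\frac{\partial\psi}{\partial x_i}f_i$ and $L_{g_i}\psi=\frac{\partial\psi}{\partial x_i}g_i$. The trajectory is denoted $\vec x(t)$, and $z$ denotes an arbitrary point of the state space.

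### A. Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$ are divided into normal agents $\mathcal N$ and adversarial agents $\mathcal A$. Agent $i$ obeys

$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+\phi_i(t),\tag{1}$$

where $f_i,g_i$ are locally Lipschitz and $\phi_i$ is continuous with $\|\phi_i(t)\|\le\phi_i^{\max}$. In stacked form, $\dot{\vec x}=f(\vec x)+g(\vec x)\vec u+\phi(t)$.

Agent $i$ samples the state at times $t_i^0<t_i^1<\cdots$, which tend to infinity and satisfy

$$t_i^{k+1}-t_i^k\le T_i:=\Gamma_i+\delta^{\max}.$$

Here $\Gamma_i$ is its nominal period and $\delta^{\max}$ bounds the clock errors. At $t_i^k$ it picks an input from the nonempty compact polytope $\mathcal U_i(z)=\{u:A_i(z)u\le b_i(z)\}$, with $z=\vec x(t_i^k)$, and holds it on $[t_i^k,t_i^{k+1})$. The maps $A_i,b_i$ are locally Lipschitz. Adversaries may pick their inputs by any rule.

The safe set is $S=\{z:h(z)\le0\}$. Fix $q\ge1$, constants $\xi_1,\dots,\xi_q\ge0$, and locally Lipschitz extended class-$\mathcal K_\infty$ functions $\alpha_1,\dots,\alpha_q$. Define

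$$\psi_0=h,\qquad \psi_r=\nabla\psi_{r-1}f+\xi_r+\alpha_r(\psi_{r-1})\quad(1\le r<q),\tag{2}$$

$$S_I=\{z:\psi_r(z)\le0\text{ for all }0\le r<q\}\subset S.$$

**Assumption 1.** The functions $\psi_0,\dots,\psi_{q-1}$ are differentiable, $h,\psi_{q-1}\in\mathcal C^{1,1}_{loc}$, and $\nabla\psi_r\,g\equiv0$ for $r<q-1$.

For $j\in\mathcal A$ and a vector $v=(v_l)_{l\in\mathcal N}$ of normal inputs, put

$$\gamma_j(z)=\max_{u\in\mathcal U_j(z)}\big[L_{f_j}\psi_{q-1}(z)+L_{g_j}\psi_{q-1}(z)u\big],$$

$$\Psi(z,v)=\sum_{l\in\mathcal N}\big[L_{f_l}\psi_{q-1}(z)+L_{g_l}\psi_{q-1}(z)v_l\big]+\sum_{j\in\mathcal A}\gamma_j(z)+\xi_q+\alpha_q(\psi_{q-1}(z)).$$

**Assumption 2.** There are constants $u_{\max}\ge0$ and $\mu,c>0$ with the following properties. Whenever $\vec x(t)\in S_I$, we have $\|\dot{\vec x}(t)\|\le\mu$ and $\|u_l(t)\|\le u_{\max}$ for $l\in\mathcal N$. Whenever all $\|v_l\|\le u_{\max}$, the function $\Psi(\cdot,v)$ is $c$-Lipschitz on $S_I$.

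Normal agents broadcast their inputs. Let $\hat u$ be the vector of values that agent $i$ last received from the other normal agents. Its set of safety-preserving controls is

$$K_i(z)=\big\{u_i\in\mathcal U_i(z):\Psi\big(z,(u_i,\hat u)\big)+c\mu T_i\le0\big\}.\tag{3}$$

Assumptions 1 and 2 come from the setting of [1]; see Lemma 1 and Corollary 1. The next three are used in the proof of [1, Thm. 5] but are missing from its statement.

**Assumption 3.** For $1\le r\le q$ and all $t$, the bound $\nabla\psi_{r-1}(z)\phi(t)\le\xi_r$ holds on a fixed open set containing $S_I$. If $\xi_1>0$, the bound for $r=1$ may instead hold only on $S$.

**Assumption 4.** When a normal agent updates its input, $\hat u$ consists of the inputs currently applied by the other normal agents. Normal agents that sample at the same instant update one after another.

**Assumption 5.** For $j\in\mathcal A$ and all $t$, $u_j(t)\in\mathcal U_j(\vec x(t))$.

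**Remark 1.** For $q>1$, [1] differentiates $\psi_1,\dots,\psi_{q-1}$ with no disturbance term. This presupposes $\nabla\psi_r\,\phi\equiv0$ for $r\ge1$, which Assumption 3 covers with $\xi_2=\dots=\xi_q=0$. The error term in [1] treats the normal inputs tested at a sampling time as those applied afterwards; Assumption 4 ensures this until the next update. The same error term replaces an adversary's contribution at time $t$ by $\gamma_j(\vec x(t))$, which requires Assumption 5. That assumption is automatic when $\mathcal U_j$ does not depend on the state.

**Problem 1.** Show that $S_I$ is forward invariant as long as the normal agents choose their inputs from the sets (3).

## III. Safe Set Functions with High Relative Degree

### A. Preliminaries

The first lemma shows that the constants of Assumption 2 exist in the setting of [1]. It is not used in the proof of invariance. Its strict inequality is the sense in which [1] uses "nonempty interior"; see Remark 1 and the proof of Lemma 1 there.

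**Lemma 1.** *Let Assumption 1 hold and let $S$ be compact. Suppose that for all $i\in\mathcal V$ and $p\in S$ the sets $\mathcal U_i(z)$ are uniformly bounded near $p$, and that $A_i(p)\bar u<b_i(p)$ for some $\bar u$. Then Assumption 2 holds, with constants independent of the sampling times, for all trajectories whose inputs satisfy $u_i(t)\in\bigcup_{z\in S}\mathcal U_i(z)$.*

*Proof.* Compactness gives $u_{\max}$ and $\mu$. It also gives $c$, once each $\gamma_j$ is known to be Lipschitz near each $p\in S$.

On a small closed ball about $p$, the sets $\mathcal U_j(z)$ are bounded in norm by some $R$, and $A_j(z)\bar u-b_j(z)\le-\rho\mathbf 1$ for some $\rho>0$. Take $z,z'$ in this ball, and let $u$ attain $\gamma_j(z)$. Then $A_j(z')u-b_j(z')\le d\mathbf 1$, where $d=M\|z-z'\|$ and $M$ depends only on the ball. Hence

$$u'=\frac{\rho u+d\bar u}{\rho+d}\in\mathcal U_j(z'),\qquad\|u'-u\|\le\frac{2Rd}{\rho}.$$

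The objective defining $\gamma_j$ is Lipschitz in $(z,u)$ on bounded sets. So $\gamma_j(z)\le\gamma_j(z')+C\|z-z'\|$, with $C$ depending only on the ball. Exchanging $z$ and $z'$ completes the proof. ∎

The second lemma has content only when the bound $\xi_1$ is known on $S$ and on no neighborhood of $S_I$. It allows the smallest value of $\xi_1$ permitted in [1].

**Lemma 2.** *Under Assumptions 1 and 3, each $p\in S_I$ has a neighborhood $W$ and a constant $\lambda\ge0$ such that, for $0\le r<q$ and all $t$,*

$$\nabla\psi_r(z)\phi(t)-\xi_{r+1}\le\lambda\psi_r(z)\quad\text{whenever }z\in W\text{ and }\psi_r(z)>0.$$

*Proof.* Where Assumption 3 holds on an open set, any $\lambda\ge0$ works. This leaves the case $r=0$, $\xi_1>0$. If $\nabla h(p)=0$, any $\lambda\ge0$ again works, because $\nabla h$ is continuous and $\phi$ is bounded.

Otherwise, choose a vector $w$ and a ball about $p$ on which $\nabla h\,w\ge1$ and $\nabla h$ is $\ell$-Lipschitz. Since $h(p)\le0$, for $z$ close to $p$ with $h(z)>0$ the segment from $z$ to $z'=z-h(z)w$ lies in this ball. Thus $h(z')\le0$, so $\nabla h(z')\phi(t)\le\xi_1$. The claim follows with $\lambda=\ell\|w\|\sup_t\|\phi(t)\|$. ∎

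### B. Asynchronous Sampling Times

**Theorem 1.** *Let Assumptions 1–5 hold. Let $t_0$ be a sampling time of a normal agent with $\vec x(t_0)\in S_I$, and let $t_0<t^*\le\infty$. Suppose that every normal agent $l$ chooses its input from $K_l$ at each of its sampling times in $[t_0,t^*)$ at which the state is in $S_I$. Then the solution exists and lies in $S_I$ on $[t_0,t^*)$.*

*Proof.* Let $\tau$ be the supremum of the times $t\in[t_0,t^*)$ such that the solution exists and lies in $S_I$ on $[t_0,t]$. Suppose $\tau<t^*$. The speed is at most $\mu$ in the closed set $S_I$, so the solution reaches a point $\vec x(\tau)\in S_I$. It continues on an interval $J=[\tau,\tau+\sigma]$ on which all inputs are constant. On $J$ define the continuous functions

$$y_r=\psi_r(\vec x)\quad(0\le r<q),\qquad y_q=\dot y_{q-1}+\alpha_q(y_{q-1}),$$

with one-sided derivatives at the endpoints.

*The margin is not used up at $\tau$.* Let $s\in[t_0,\tau]$ be the latest sampling time of any normal agent, and let $l$ be the last normal agent to update at $s$. Then $\tau-s<T_l$. By Assumption 4, the normal inputs $v$ in force at $\tau$ are those that $l$ tested in (3). Therefore

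$$y_q(\tau)\le\Psi(\vec x(\tau),v)\le\Psi(\vec x(s),v)+c\mu(\tau-s)\le c\mu(\tau-s-T_l)<0.\tag{4}$$

The first inequality uses Assumptions 3 and 5. The second uses Assumption 2 and $\vec x([s,\tau])\subset S_I$. Shrink $\sigma>0$ so that $y_q<0$ on $J$ and $\vec x(J)$ lies in the neighborhood of $\vec x(\tau)$ given by Lemma 2.

*No level can be the highest one violated.* By the definition of $\tau$, some $y_r$ is positive somewhere on $J$. Take the largest such $r$. Then $r<q$, and $y_{r+1}\le0$ on $J$. If $r<q-1$, then (2) and Assumption 1 give

$$\dot y_r=y_{r+1}-\alpha_{r+1}(y_r)+\big[\nabla\psi_r(\vec x)\phi-\xi_{r+1}\big].$$

If $r=q-1$, the same identity holds without the bracket. In both cases $\dot y_r\le\lambda y_r$ wherever $y_r>0$. By the mean value theorem, $e^{-\lambda t}y_r(t)$ is nonincreasing on every interval on which it is positive. It is continuous and nonpositive at $\tau$, so it is never positive on $J$. This contradicts the choice of $r$. ∎

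We now recover the statement of [1] with its own constants. There $q>1$, $\xi_2=\dots=\xi_q=0$, and $\xi_1=c_h\sum_{l\in\mathcal V}\phi_l^{\max}$, where $c_h>0$ is such that $|\nabla h\,\phi|\le\xi_1$ on $S$. The control set $K_i^\psi$ is (3) with $c\mu T_i$ replaced by

$$\eta'(T_i)=c\,\frac{\mu}{L'}\big(e^{L'T_i}-1\big),\qquad c=c_f'+c_g'u_{\max}+c_\alpha'+c_{\hat\gamma}'.\tag{5}$$

Here $L'>0$ is arbitrary, $\mu$ bounds the stacked right-hand side of (1) on $S$, and $u_{\max}$ bounds the normal inputs. The constants $c_f',c_g',c_\alpha',c_{\hat\gamma}'$ are Lipschitz constants on $S_I$ for $L_{f_l}\psi_{q-1}$, $L_{g_l}\psi_{q-1}$, $\alpha_q\circ\psi_{q-1}$ and $\gamma_j$, with the norms of increments summed over $l\in\mathcal N$ or $j\in\mathcal A$. (The display defining $K_i^\psi$ in [1] prints $\gamma_j^{\max}$ and $\alpha$. We follow the proof there, which uses $\hat\gamma_j^{\max}=\gamma_j$ and $\alpha_q$.)

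**Corollary 1** ([1, Thm. 5], with its implicit conditions stated). *In this setting, let $c>0$, let Assumptions 1, 4 and 5 hold, and let $\nabla\psi_r\,\phi\equiv0$ for $1\le r<q$. Suppose that $i\in\mathcal N$, $\vec x(t_i^k)\in S_I$ and $u_i(t_i^k)\in K_i^\psi(\vec x(t_i^k))$. Suppose that on $[t_i^k,t_i^{k+1})$ the other normal agents $l$ either all choose their updates from $K_l^\psi$, or all keep the inputs $\hat u$ that agent $i$ tested. Then $\vec x(t)\in S_I$ for all $t\in[t_i^k,t_i^{k+1})$.*

*Proof.* If $\mu=0$, the vector field vanishes on $S$ and the state does not move. Otherwise Assumption 2 holds by the triangle inequality. Assumption 3 holds because either $\xi_1>0$ or $\phi\equiv0$. Since $e^{L'T}-1\ge L'T$, we have $K_l^\psi\subset K_l$. In the first case, apply Theorem 1 with $t_0=t_i^k$ and $t^*=t_i^{k+1}$. In the second, (4) holds with $s=t_i^k$ and $l=i$, and the rest of that proof is unchanged. ∎

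### C. Discussion

The proofs in [1] and [8] establish the top inequality on a whole sampling interval and then descend the chain with an invariance theorem. Here the clocks, the adversaries and the margin all enter through the single line (4). That line concerns only states already known to lie in $S_I$, so constants valid on $S_I$ suffice. Choosing the latest sample replaces the induction over intervals, and choosing the largest violated index replaces the induction over levels.

Relative degree one needs no separate treatment. For $q=1$, the term $\xi_1$ in $\Psi$ is the disturbance part of the margin in [1, Thm. 2]. Theorem 1 therefore gives that result under Assumptions 4 and 5, with positive constants and all normal agents following the rule.

As in [1, Thm. 5], the guarantee lasts only as long as the control sets are nonempty. We do not address their nonemptiness or the fallback controller of [1, Thm. 3].

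## IV. Examples

The following examples satisfy the assumptions stated in [1] and violate the conclusion of [1, Thm. 5]. Each agent has state $x_l=(x_{l,1},x_{l,2})$ and dynamics

$$\dot x_l=(1,0)+(-x_{l,2},\,x_{l,1})\,u_l+\phi_l.$$

Unless stated otherwise, $\mathcal U_l=[-4,4]$, $\phi\equiv0$ and $h=\frac12(\|\vec x\|^2-N)$. Let $\alpha_1,\alpha_2$ be the identity. Then $S$ is a closed ball, $q=2$, and $\psi_1=\sum_l x_{l,1}+\xi_1+h$. At a state where every $x_{l,1}=0$,

$$\dot\psi_1=N-\sum_l x_{l,2}u_l+\nabla\psi_1\,\phi.$$

Take $\delta^{\max}=0$, and give the normal agents a common period so short that the margin $\eta'$ in (5) is below $1/4$. In the first three examples the state is in $S_I$ with $\psi_1=0$ and $\dot\psi_1>0$, so it leaves $S_I$ at once.

### A. Disturbances Entering a Higher Level

Take one normal agent with $\phi\equiv(3/8,0)$ and $c_h=1$, so that $\xi_1=3/8$. At the state $(0,1/2)$ we have $h=-3/8$ and $\psi_1=0$. The input $u_1=2+2\eta'$ belongs to $K_1^\psi$, yet $\dot\psi_1=3/8-\eta'>0$. Only Assumption 3 fails.

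### B. Simultaneous Updates with Stale Inputs

Take two normal agents, both at $(0,1)$, so that $h=\psi_1=0$. Suppose they sample at the same instant, each having stored $\hat u=2$ as the other's input. Each may choose $u_l=\eta'\in K_l^\psi$, and then $\dot\psi_1=2-2\eta'>0$. Only Assumption 4 fails.

### C. A Held Input that Leaves Its Constraint Set

Use the same state, but let agent 2 be adversarial and pass through $(0,1)$ while holding $u_2=-2$. Since $\dot x_{2,1}=3$ there, we may place its last sample slightly earlier, at a state with $x_{2,1}=a<0$ and $x_{2,2}>0$. Let

$$\mathcal U_2=[-\beta,\beta],\qquad\beta=1+\min\{1,|x_{2,1}/a|\}.$$

At that sample, $-2$ was admissible and maximized $L_{g_2}\psi_1\,u$. At the present state, $\beta=1$ and $\gamma_2=2$. Agent 1 may therefore choose $u_1=3+\eta'\in K_1^\psi$, and then $\dot\psi_1=1-\eta'>0$. Only Assumption 5 fails.

### D. A Zero Lipschitz Constant

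Take one normal agent and $h=\|\vec x\|^4$. Then $S_I=\{0\}$, so $c=0$ is a valid Lipschitz constant and gives $\eta'=0$. Since $\Psi(0,u)=0$, every admissible input belongs to $K_1^\psi(0)$. The state nevertheless leaves the origin with velocity $(1,0)$. Thus the requirement $c>0$ cannot be removed.

## V. Conclusion

We proved the main theorem of [1] from one estimate at the first exit time and the mean value theorem. The proof keeps the original margin and any positive choice of the original constants. It relies on three conditions, on disturbances, communication and adversarial inputs, that the original proof uses implicitly, and the theorem is false without any one of them.

## References

[1] J. Usevitch and D. Panagou, "Adversarial resilience for sampled-data systems under high-relative-degree safety constraints," arXiv:2102.05014, 2021. Journal version: *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1537–1552.

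[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conf.*, 2019, pp. 3420–3431.

[3] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *Proc. American Control Conf.*, 2016.

[4] W. Xiao and C. Belta, "Control barrier functions for systems with high relative degree," arXiv:1903.04706, 2019.

[5] W. Shaw Cortez, D. Oetomo, C. Manzie, and P. Choong, "Control barrier functions for mechanical systems: Theory and application to robotic grasping," *IEEE Trans. Control Syst. Technol.*, vol. 29, no. 2, pp. 530–545, 2021.

[6] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," *IEEE Control Syst. Lett.*, vol. 6, pp. 367–372; arXiv:2103.03677, 2021.

[7] P. S. Oruganti, P. Naghizadeh, and Q. Ahmed, "Robust control barrier functions for sampled-data systems," arXiv:2309.08050, 2023.

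[8] J. Usevitch, "Adversarial robustness for matrix control barrier functions in sampled-data systems," arXiv:2603.18307, 2026.

[9] X. Tan, W. Shaw Cortez, and D. V. Dimarogonas, "High-order barrier functions: Robustness, safety and performance-critical control," *IEEE Trans. Autom. Control*, vol. 67, no. 6, pp. 3021–3028; arXiv:2104.00101, 2021.

[10] M. Maghenem and R. G. Sanfelice, "Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions," arXiv:1908.03980, 2019.

[11] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: Minimal control barrier functions from scalar comparison systems," arXiv:1908.09323, 2019.

[12] K. H. Kim, M. Diagne, and M. Krstić, "Robust control barrier function design for high relative degree systems: Application to unknown moving obstacle collision avoidance," arXiv:2412.03678, 2024.

[13] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, pp. 271–273, 1975.

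[14] J. Gauvin and F. Dubeau, "Differential properties of the marginal function in mathematical programming," *Math. Programming Study*, vol. 19, pp. 101–119, 1982.
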